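\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\er}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\prox}{\mathtt{prox}}

\begin{document}
\title{Convergence of a Deep CS-MRI Framework by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Sensing Magnetic Resonance Imaging (CS-MRI) recovers an image from few Fourier samples, often by minimizing a least-squares energy with a non-convex $\ell_p$ penalty. Liu, Zhang, Cheng, Luo and Fan embed a deep network in a proximal solver for this energy. Their main theorem states that the whole sequence of iterates converges to a critical point. Their argument, like the standard one for such solvers, rests on the Kurdyka--{\L}ojasiewicz (K{\L}) inequality. In this paper, we prove the theorem without that inequality and without estimating the length of the trajectory. One orthogonal projection and the maximum principle show that each energy level contains only countably many critical points. A divergent sequence of iterates would accumulate at uncountably many. The proof covers every sampling matrix and every real $p\in(0,1)$, and it allows the descent constants of the learned steps to tend to zero.
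\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, MRI reconstruction, Non-convex optimization, Convergence, Maximum principle
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{agnetic} Resonance Imaging becomes faster when only part of the $k$-space is sampled. The missing data must then be supplied by prior knowledge, which may be a sparsity penalty, a trained network, or both. Liu \emph{et al.}~\cite{liu,liuconf} use both. In each iteration a network proposes an update, a test accepts or rejects it, and a proximal gradient step follows. Their Theorem~1 asserts that the iterates converge to a critical point of the sparse energy, whatever the network proposes.

It is easy to see that the energy decreases and that accumulation points are critical. The difficulty is to prevent the iterates from drifting forever along a continuum of critical points. The usual remedy has two layers. Semialgebraic or o-minimal geometry provides a non-smooth K{\L} inequality. A recursion on step lengths then turns this inequality into a bound on the length of the trajectory, while keeping the iterates in the region where it holds.

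We show that neither layer is needed, because the energy has no such continuum on any level. Our contributions are as follows:
\begin{itemize}
\item We prove that each level of the $\ell_p$ least-squares energy contains at most countably many critical points, saddle points included. No rank, genericity or rationality condition is imposed.
\item We deduce the convergence theorem of~\cite{liu} from this fact and one descent inequality. Beyond calculus and linear algebra, we use only two textbook properties of complex analytic sets: local connectedness and the maximum principle.
\item We require only that each descent constant $C^k$ be positive, as stated in~\cite{liu}. The standard K{\L} argument needs $\inf_kC^k>0$.
\end{itemize}

\section{Related Work}
This section recalls the K{\L} approach and the earlier work on critical sets from which we borrow.

\subsection{K{\L} based convergence analysis}
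The proof in~\cite{liu} follows the scheme of Attouch, Bolte and Svaiter~\cite{abs} and Bolte, Sabach and Teboulle~\cite{bst}. Its last step bounds the sum of the lengths of the learned steps by an energy difference, although the descent inequality bounds only the sum of their squares. The shortest complete proof previously known to us merges the learned and proximal steps into one sequence and applies \cite[Theorem~2.9]{abs}. The work then lies in that theorem and in the K{\L} inequality for definable functions~\cite{kurdyka,bdls}. For irrational $p$, definability in turn rests on an o-minimality theorem such as Wilkie's~\cite{wilkie}.

\subsection{Critical points of $\ell_p$ energies}
Deducing convergence from vanishing steps and a small critical set is a classical idea of Ostrowski~\cite{ostrowski}. The closest earlier work is that of Bredies, Lorenz and Reiterer~\cite{blr}. They use algebraic geometry to prove convergence of iterative $\ell_p$ thresholding under additional technical assumptions (see the account in~\cite{hu}). As we recall it, their argument also passes through finiteness of a set of stationary points, so we claim no credit for this strategy. Hu, Li, Meng and Yang \cite[Corollaries~3.3 and~3.4]{hu} show that local minimizers are finite in number and isolated among critical points. This does not cover saddle points, at which iterates may also accumulate. We have not seen the unrestricted statement in Proposition~\ref{prop:count} elsewhere.

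\subsection{Finiteness by complexification}
Excluding a family of real equilibria by studying complex solutions at infinity is an established method. It is used by Albouy and Kaloshin~\cite{ak} for central configurations and by Enciso and Peralta-Salas~\cite{ep} for point charges. Their equations are algebraic, whereas ours are not when $p$ is irrational. We therefore work in logarithmic coordinates and use a Phragm\'en--Lindel\"of variant of the classical fact that compact analytic subsets of $\mathbb{C}^m$ are finite.

\section{Method}
We fix the energy and the iteration, and then state the results. All proofs are given in the Supplemental Materials below.

\subsection{Problem formulation}
As in the convergence analysis of~\cite{liu}, the sparse code is a vector $\al\in\mathbb{R}^D$. Stack the real and imaginary parts of the sensing matrix $\mathbf{PFA}$ into a real matrix $\bB$, and those of the data $\mathbf{y}$ into a real vector $\bb$. The energy is $\Phi=f+g$ with
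\begin{equation}
f(\al)=\tfrac12\|\bB\al-\bb\|^2,\qquad g(\al)=\lambda\|\al\|_p^q,
\label{eq:model}
\end{equation}
where $\|\al\|_p=(\sum_i|\alpha_i|^p)^{1/p}$, $\lambda>0$, $0<p<1$ and $p\le q\le1$. The choice $q=1$ is the penalty as written in~\cite{liu}. The choice $q=p$ is the separable penalty often meant by the same notation. We allow arbitrary $\bB$ and $\bb$. Put $\bQ=\bB^\T\bB$ and let $L_f>0$ be a Lipschitz constant of $\nabla f$, so that $L_f\bI-\bQ$ is positive semidefinite.

We call $\al$ \emph{critical} if $\Phi(\bx)\ge\Phi(\al)-o(\|\bx-\al\|)$ as $\bx\to\al$. This says that $0$ lies in the Fr\'echet subdifferential, and hence in the limiting subdifferential $\partial\Phi(\al)$. It implies $\partial_i\Phi(\al)=0$ whenever $\alpha_i\ne0$.

\subsection{Reconstruction process}
Write $\prox_{\eta g}(\mathbf{u})=\arg\min_{\bx}\{g(\bx)+\frac1{2\eta}\|\bx-\mathbf{u}\|^2\}$. Given $\al^k$, one iteration of \cite[Algorithm~1]{liu} runs as follows.

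\textbf{Modules $\mathcal{F}$ and $\mathcal{N}$:} A fidelity step and a network produce a proposal $\bv^{k+1}$. We let it be an arbitrary vector.

\textbf{Module $\mathcal{C}$:} Compute
\[
\be^{k+1}\!\in\prox_{\eta_1g}\big(\bv^{k+1}\!-\eta_1(\nabla f(\bv^{k+1})+\rho(\bv^{k+1}\!-\al^k))\big).
\]
Either accept and set $\bw^{k+1}=\be^{k+1}$, or reject and set $\bw^{k+1}=\al^k$. An accepted step satisfies
\begin{equation}
\|\bv^{k+1}-\al^k\|\le\varepsilon^k\|\be^{k+1}-\al^k\|.
\label{eq:test}
\end{equation}

\textbf{Module $\mathcal{P}$:} Compute
\begin{equation}
\al^{k+1}\in\prox_{\eta_2g}\big(\bw^{k+1}-\eta_2\nabla f(\bw^{k+1})\big).
\label{eq:prior}
\end{equation}

The parameters are positive, with $\eta_2<1/L_f$ and
\begin{equation}
C^k:=\frac1{2\eta_1}-\frac{L_f}2-\Big(L_f+\Big|\rho-\frac1{\eta_1}\Big|\Big)\varepsilon^k>0.
\label{eq:margin}
\end{equation}
These conditions and~\eqref{eq:test} are the hypotheses of Propositions~1 and~2 of~\cite{liu}, under which its theorem is derived. The description of $\mathcal{C}$ in~\cite{liu} prints a different test, which we treat in Section~\ref{sec:test}.

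\subsection{Theoretical investigations}
Let $Z\subset\mathbb{C}^m$ be the common zero set of finitely many entire functions. We use two standard properties~\cite{gunning,grauert}:

a) $Z$ is locally connected;

b) if $H$ is holomorphic near $Z$, and the restriction of $|H|$ to a connected component of $Z$ attains its maximum, then $H$ is constant on that component.

The first proposition is the usual proximal descent inequality, together with its equality case.

\begin{proposition}\label{prop:step}
Let $\eta>0$, $a=\frac1{2\eta}-\frac{L_f}2$, and
\[
\bx^+\in\prox_{\eta g}\big(\bx-\eta(\nabla f(\bx)+\er)\big),\qquad\bd=\bx^+-\bx.
\]
Then
\begin{equation}
\Phi(\bx)-\Phi(\bx^+)\ge\tfrac12\langle(L_f\bI-\bQ)\bd,\bd\rangle+\langle a\bd+\er,\bd\rangle.
\label{eq:descent}
\end{equation}
If moreover $a>0$, $\|\er\|\le a\|\bd\|$, $\Phi(\bx^+)=\Phi(\bx)$ and $\bx^+$ is critical, then $\langle\bx^+,\bd\rangle=0$.
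\end{proposition}

\begin{proposition}\label{prop:count}
For each $c\in\mathbb{R}$, at most countably many critical points of $\Phi$ satisfy $\Phi=c$.
\end{proposition}

\begin{remark}
The reason is easiest to see for $q=p$. At a critical point, each active coefficient $x_i$ and the correlation $h_i$ of its column with the residual satisfy $|x_i|^{1-p}|h_i|=\lambda p$. They cannot both be large, and this bounds the residual even for complex solutions. The maximum principle then forces the solutions to be isolated.
\end{remark}

\begin{theorem}[Theorem~1 of~\cite{liu}]\label{thm:main}
Every sequence generated by the process above has the following properties.
\begin{itemize}
\item $\sum_k\|\al^{k+1}-\bw^{k+1}\|^2<\infty$.
\item $\{\al^k\}_{k\in\mathbb{N}}$ converges to a critical point of $\Phi$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:uniform}
If $\inf_kC^k>0$, descent alone gives $\al^{k+1}-\al^k\to0$. The equality case of Proposition~\ref{prop:step} and Step~3 of the proof of the theorem can then be omitted. Unlike the K{\L} method, our proof does not bound $\sum_k\|\al^{k+1}-\al^k\|$. The theorem makes no assertion about this sum.
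\end{remark}

\section{Extensions to related scenarios}
This section treats three variants. None is used in the proof of Theorem~\ref{thm:main}.

\subsection{Extension 1: Parallel imaging}
The multi-coil energy of~\cite{liu} takes the form~\eqref{eq:model} when the matrices $\mathbf{PFS}_l\mathbf{A}$ of all coils are stacked. Since $\bB$ is arbitrary, Theorem~\ref{thm:main} applies unchanged. It also covers complex codes whose real and imaginary parts are penalized as separate entries.

\subsection{Extension 2: The other acceptance test}\label{sec:test}
The test printed in the description of $\mathcal{C}$ in~\cite{liu} is
\begin{equation}
\|\bv^{k+1}-\be^{k+1}\|\le\varepsilon^k\|\be^{k+1}-\al^k\|.
\label{eq:other}
\end{equation}
It calls for a different condition on the parameters.

\begin{proposition}\label{prop:other}
Replace~\eqref{eq:test} by~\eqref{eq:other}. Then the conclusions of Theorem~\ref{thm:main} can fail under~\eqref{eq:margin}. They hold if~\eqref{eq:margin} is replaced by $\inf_k\widetilde C^k>0$, where
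\[
\widetilde C^k=\rho-\frac1{2\eta_1}-\Big(L_f+\Big|\rho-\frac1{\eta_1}\Big|\Big)\varepsilon^k.
\]
\end{proposition}

\subsection{Extension 3: Penalties on complex moduli}
One may also take $\al\in\mathbb{C}^N$ and read $|\alpha_i|$ as a complex modulus. We have not proved Proposition~\ref{prop:count} for this energy. For completeness, we cover it by a short rearrangement of the K{\L} argument of~\cite{abs}, under two assumptions on which the proof in~\cite{liu} also relies.

\begin{proposition}\label{prop:complex}
The conclusions of Theorem~\ref{thm:main} hold for the penalty on complex moduli if $\Phi$ has the K{\L} property and $\inf_kC^k>0$.
\end{proposition}

\section{Conclusion}
The deep CS-MRI iteration of Liu \emph{et al.} converges because its energy has too few critical points for the iterates to drift among them. This follows from a projection and the maximum principle. Since Proposition~\ref{prop:count} concerns the energy alone, it gives convergence of any bounded iteration for~\eqref{eq:model} whose steps vanish and whose accumulation points are critical and lie on one level.

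\section*{Supplemental Materials}

\subsection*{Proof of Proposition~\ref{prop:step}}
Comparing the proximal objective at $\bx^+$ and at $\bx$ gives
\[
g(\bx)-g(\bx^+)\ge\tfrac1{2\eta}\|\bd\|^2+\langle\nabla f(\bx)+\er,\bd\rangle.
\]
Adding $f(\bx)-f(\bx^+)=-\langle\nabla f(\bx),\bd\rangle-\frac12\langle\bQ\bd,\bd\rangle$ yields~\eqref{eq:descent}.

Under the further hypotheses, both terms on the right of~\eqref{eq:descent} are non-negative, so both vanish. Hence $\bQ\bd=L_f\bd$, and $\er=-a\bd$ by the equality case of the Cauchy--Schwarz inequality. If $x_i^+\ne0$, the $i$th partial derivative of the proximal objective vanishes at $\bx^+$. As $\nabla f(\bx)=\nabla f(\bx^+)-\bQ\bd$, this reads
\[
0=\partial_i\Phi(\bx^+)+(1/\eta-L_f-a)d_i=ad_i.
\]
Thus $x_i^+d_i=0$ for every $i$.\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:count}}
\emph{Step 1: Logarithmic coordinates.} There are finitely many sign patterns, so it suffices to treat one non-zero pattern. After deleting some columns of $\bB$ and changing the signs of others, we must count the points $\bx\in(0,\infty)^n$ with
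\[
\bB^\T\br=\nabla g(\bx),\qquad\tfrac12\br^\T\br+g(\bx)=c,
\]
where $\br=\bb-\bB\bx$ and $\partial_ig(\bx)=\lambda q\|\bx\|_p^{q-p}x_i^{p-1}$. Define real numbers $z_0,\dots,z_n$ by $g(\bx)=\lambda e^{z_0}$ and $\partial_ig(\bx)=\lambda qe^{z_i}$. With $\gamma=1-p/q\in[0,1-p]$, we obtain
\begin{gather}
x_i=\exp\frac{\gamma z_0-z_i}{1-p},\quad\br=\bb-\bB\bx,\quad\bh:=\bB^\T\br,\label{eq:def}\\
h_i=\lambda qe^{z_i}\ \ (1\le i\le n),\qquad\tfrac12\br^\T\br+\lambda e^{z_0}=c.\label{eq:system}
\end{gather}
Now let~\eqref{eq:def} define $\bx,\br,\bh$ as entire functions of $\bz\in\mathbb{C}^{n+1}$, and let $Z$ be the set of complex solutions of~\eqref{eq:system}. Transposes involve no conjugation, while norms are Hermitian. Since $\bz$ determines $\bx$, it suffices to show that $Z$ is countable.

\emph{Step 2: The residual is bounded on $Z$.} The constants $K_j$ below do not depend on $\bz\in Z$. By~\eqref{eq:def} and~\eqref{eq:system},
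\[
|x_i|^{1-p}|h_i|=\lambda q|e^{z_0}|^\gamma\le K_1(1+\|\br\|)^{2\gamma}.
\]
Therefore, for each $i$,
\[
\min(|x_i|,|h_i|)\le\mu:=K_2(1+\|\br\|)^\theta,\quad\theta=\frac{2\gamma}{2-p}<1.
\]
Let $J=\{i:|h_i|\le\mu\}$, so that $|x_i|\le\mu$ for $i\notin J$. Let $\bB_J$ consist of the columns indexed by $J$, and let $\bm{\Pi}=(\bB_J^\T)^\dagger\bB_J^\T$ be the orthogonal projection onto their span. Here $\dagger$ is the pseudoinverse, and $\bm{\Pi}=0$ if $J$ is empty. Since $(\bI-\bm{\Pi})\bB_J=0$, splitting $\br$ into $\bm{\Pi}\br$ and $(\bI-\bm{\Pi})\br$ gives
\[
\br=(\bB_J^\T)^\dagger\bh_J+(\bI-\bm{\Pi})(\bb-\bB_{J^c}\bx_{J^c}).
\]
There are finitely many sets $J$, so $\|\br\|\le K_3(1+\mu)$. As $\theta<1$, this bounds $\br$. By~\eqref{eq:system}, every $e^{z_j}$ is then bounded. Hence there is a real $M$ with $\operatorname{Re}z_j\le M-1$ on $Z$ for $0\le j\le n$.

\emph{Step 3: The maximum principle.} The function
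\[
H(\bz)=\prod_{j=0}^n\frac1{M-z_j}
\]
is holomorphic and non-zero near $Z$. Each factor has modulus at most $1$ on $Z$, so $H(\bz)\to0$ as $\|\bz\|\to\infty$ in $Z$. Let $Y$ be a connected component of $Z$. Since $Y$ is closed, $|H|$ attains a maximum on $Y$. By~b), $H$ is a non-zero constant on $Y$, so $Y$ is compact. Applying~b) to each coordinate shows that $Y$ is a single point. By~a), components are open in $Z$. Thus $Z$ is discrete, and hence countable.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: Descent.} Put $a_j=\frac1{2\eta_j}-\frac{L_f}2>0$ for $j=1,2$. An accepted step can be written as
\begin{equation}
\begin{aligned}
\bw^{k+1}&\in\prox_{\eta_1g}\big(\al^k-\eta_1(\nabla f(\al^k)+\er^k)\big),\\
\er^k&=\big(\bQ+(\rho-1/\eta_1)\bI\big)(\bv^{k+1}-\al^k),
\end{aligned}
\label{eq:accepted}
\end{equation}
and~\eqref{eq:test} gives $\|\er^k\|\le(a_1-C^k)\|\bw^{k+1}-\al^k\|$. Apply~\eqref{eq:descent} to~\eqref{eq:accepted}, and to~\eqref{eq:prior} with $\er=0$. Whether the step is accepted or rejected,
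\begin{equation}
\begin{aligned}
\Phi(\al^k)-\Phi(\al^{k+1})\ge{}&C^k\|\bw^{k+1}-\al^k\|^2\\
&+a_2\|\al^{k+1}-\bw^{k+1}\|^2.
\end{aligned}
\label{eq:total}
\end{equation}
Since $\Phi\ge0$, the energies decrease to a limit $c$, and summation proves the first assertion. Since $\Phi$ is coercive, the iterates are bounded. Let $\Omega$ be the set of their accumulation points.

The graph of $\prox_{\eta g}$ is closed because $g$ is continuous. As $\al^{k+1}-\bw^{k+1}\to0$, every $\al\in\Omega$ satisfies $\Phi(\al)=c$ and $\al\in\prox_{\eta_2g}(\al-\eta_2\nabla f(\al))$. Together with the convexity of $f$, this gives $\Phi(\bx)\ge\Phi(\al)-\frac1{2\eta_2}\|\bx-\al\|^2$ for all $\bx$. So every point of $\Omega$ is critical.

\emph{Step 2: No drift.} By Proposition~\ref{prop:count}, $\Omega$ is countable. We claim that, for continuous $\psi:\mathbb{R}^D\to\mathbb{R}$ and $s_k=\psi(\al^k)$,
\begin{equation}
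\limsup_{k\to\infty}(s_{k+1}-s_k)\le0\ \Longrightarrow\ \{s_k\}\text{ converges}.
\label{eq:scalar}
\end{equation}
Indeed, suppose $\liminf s_k<t<\limsup s_k$. Then $s_k\le t<s_{k+1}$ for infinitely many $k$, and $s_k\to t$ along these indices. So $t\in\psi(\Omega)$. A countable set contains no interval, which proves~\eqref{eq:scalar}.

If $\bd^k:=\al^{k+1}-\al^k\to0$, then~\eqref{eq:scalar} applies to each coordinate and the theorem follows.

\emph{Step 3: The steps vanish.} We first show $\langle\al^{k+1},\bd^k\rangle\to0$. By boundedness, it suffices to consider a subsequence along which $\al^k\to\bx$, $\al^{k+1}\to\bx^+$, and the steps are all rejected or all accepted. Note that $\bw^{k+1}\to\bx^+$ and $\bx,\bx^+\in\Omega$. In the rejected case, $\bx^+=\bx$. In the accepted case, we may assume $\er^k\to\er$, where $\|\er\|\le a_1\|\bx^+-\bx\|$. Passing to the limit in~\eqref{eq:accepted} and using Proposition~\ref{prop:step} gives $\langle\bx^+,\bx^+-\bx\rangle=0$, as required. Consequently,
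\[
\|\al^{k+1}\|^2-\|\al^k\|^2=-\|\bd^k\|^2+o(1).
\]
By~\eqref{eq:scalar}, $\|\al^k\|^2$ converges. The same identity then gives $\bd^k\to0$.\hfill$\blacksquare$

\subsection*{Proofs for the extensions}
\emph{Proof of Proposition~\ref{prop:other}.} Take $D=1$, $f(\alpha)=\frac12(\alpha-\frac52)^2$, $g(\alpha)=|\alpha|^{1/2}$, $L_f=\rho=1$, $\eta_1=\eta_2=\eta=10^{-3}$ and $\varepsilon^k=0.1$. Then~\eqref{eq:margin} holds. The half-thresholding map $\prox_{\eta g}(u)$ equals $0$ for $|u|<\frac32\eta^{2/3}=0.015$. For $u>0.015$ it is the larger root of $x+\eta/(2\sqrt x)=u$. From $\alpha^k\in[0,3]$, the proposal $0$ gives $\beta^{k+1}=0$ and $\alpha^{k+1}=0$. From $\alpha^k=0$, the proposal $1$ gives $\beta^{k+1}=1$ and $\alpha^{k+1}\in(1,2)$. Both proposals pass~\eqref{eq:other}, and alternating them produces a cycle.

For the positive statement, put $\bd=\be^{k+1}-\al^k$ and write $\bv^{k+1}-\al^k=\bd+(\bv^{k+1}-\be^{k+1})$ in~\eqref{eq:accepted}. Then~\eqref{eq:descent} and~\eqref{eq:other} give
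\[
\Phi(\al^k)-\Phi(\be^{k+1})\ge\tfrac12\langle\bQ\bd,\bd\rangle+\widetilde C^k\|\bd\|^2.
\]
So~\eqref{eq:total} holds with $\widetilde C^k$ in place of $C^k$, and $\bd^k\to0$. The rest of Steps~1 and~2 of the preceding proof applies unchanged.\hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop:complex}.} Step~1 of the proof of Theorem~\ref{thm:main} holds in $\mathbb{C}^N=\mathbb{R}^{2N}$. Fix $\al^*\in\Omega$, and put $t_k=\Phi(\al^k)-c$ and $\delta_k=\sqrt{t_k-t_{k+1}}$. Optimality in~\eqref{eq:prior} gives
\[
(\bQ-\bI/\eta_2)(\al^{k+1}-\bw^{k+1})\in\partial\Phi(\al^{k+1}).
\]
By~\eqref{eq:total}, this vector and $\al^{k+1}-\al^k$ have norm at most $K\delta_k$ for a constant $K$.

The K{\L} property provides $R,\kappa>0$ and a continuous concave $\varphi:[0,\kappa)\to[0,\infty)$, with $\varphi'>0$ on $(0,\kappa)$, such that
\[
\varphi'(\Phi(\al)-c)\,\mathtt{dist}(0,\partial\Phi(\al))\ge1
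\]
whenever $\|\al-\al^*\|<R$ and $0<\Phi(\al)-c<\kappa$. Discard the finitely many indices with $t_k\ge\kappa$, and let $S=\{k:\|\al^{k+1}-\al^*\|<R\}$. If $k\in S$ and $t_{k+1}>t_k/2$, then
\[
\delta_k\le K\varphi'(t_k/2)\delta_k^2\le2K\big(\varphi(t_k/2)-\varphi(t_{k+1}/2)\big).
\]
If $t_{k+1}\le t_k/2$, then $\delta_k\le\sqrt{t_k}\le4(\sqrt{t_k}-\sqrt{t_{k+1}})$. Both bounds telescope, so $\sum_{k\in S}\delta_k<\infty$. The bounded sequence $\min(\|\al^k-\al^*\|,R)$ can decrease only at indices in $S$. Its total decrease is therefore finite, and it converges. Its limit is $0$ because $\al^*\in\Omega$.\hfill$\blacksquare$

\end{document}
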